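# Worst-Case Intractability of Finding Any Nonzero Critical Point in Schatten Quasi-Norm Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for Schatten-$p$ regularized matrix completion ($0<p<1$) are typically guaranteed to reach a critical point. However, the zero matrix is always a local minimizer. We show that finding any other critical point is intractable in the worst case. For every fixed rational $p$ there is a $c>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can find a nonzero critical point, or any matrix that improves on zero, on all $n\times n$ instances whose optimal value is at most $n^{-c}$ times the value at zero. The hard instances have 0/1 data, an adversarial observation pattern and an exact low-rank completion. The result also covers the bi-nuclear and Frobenius/nuclear factorizations, however wide the factors are. A polynomial ratio is the right scale, because spectral initialization improves on zero once the ratio is at most $n^{p-1}/4$. Under the same complexity assumption, we also show that minimum-rank positive semidefinite completion cannot be approximated within some fixed power of $n$.

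## Introduction

Low-rank models for incomplete data are usually fitted by penalizing singular values. The nuclear norm gives a convex problem, but it shrinks large and small singular values alike. The Schatten-$p$ quasi-norm with $p<1$ reduces this bias and gives up convexity.

Early solvers, such as those of Lai, Xu and Yin (2013) and Lu et al. (2014), decompose a large matrix at every step. Shang, Liu and Cheng (2016) removed this cost for $p=1/2$ and $p=2/3$. They expressed these quasi-norms through convex penalties on two thin factors and applied the PALM method of Bolte, Sabach and Teboulle (2014). Xu, Lin and Zha (2017) treated all $p$ by using more factors. Chen, Sun and Zhang (2026) obtained error bounds and linear rates at certain critical points under restricted strong convexity. For general data, the guarantee in this literature is convergence to a critical point.

That guarantee is met by returning zero. The recovery bound of Shang, Liu and Cheng needs more, since its lower estimate on the constant $C_2$ assumes a nonzero factor. Hardness of global optimization does not rule out such a modest goal. This leads to the following question: *when the model fits the data very well, can an efficient algorithm find at least one nonzero critical point?*

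We prove that it cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is hard to distinguish instances whose optimum is polynomially smaller than the value at zero from instances where zero is the only critical point. The conclusion holds for every initialization and already at constant relative accuracy. The main difficulty is to exclude critical points of every rank, including nonsymmetric and ill-conditioned ones. To do so, we construct parity equations that remain unsatisfiable when their variables are replaced by matrices of polynomial dimension. We then show that such equations force a strict loss in the factorization inequality for the quasi-norm, and we amplify that loss.

## Notations and Background

We write $\|X\|_{S_p}^p=\sum_i\sigma_i(X)^p$. The nuclear, Frobenius and spectral norms are $\|X\|_*$, $\|X\|_F$ and $\|X\|_2$. Throughout, $p\in(0,1)$ is a fixed rational number. Given $D\in\mathbb R^{n\times n}$, observed positions $\Omega$ and $\lambda>0$, the objective is

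$$F(X)=\lambda\|X\|_{S_p}^p+\tfrac12\|\mathcal P_\Omega(X-D)\|_F^2. \tag{1}$$

Its factorized forms, with $p_i\ge1$ and $\sum_i1/p_i=1/p$, are

$$\lambda\sum_{i=1}^{L}\frac p{p_i}\|W_i\|_{S_{p_i}}^{p_i}+\tfrac12\|\mathcal P_\Omega(W_1\cdots W_L-D)\|_F^2. \tag{2}$$

The exponents $(1,1)$ give the bi-nuclear model and $(1,2)$ give the Frobenius/nuclear model. Taking all $p_i=2$ with $L\ge3$ gives a deep linear network with weight decay.

The sum in (2) is at least $\|W_1\cdots W_L\|_{S_p}^p$. Every $X$ has a factorization attaining equality when all inner dimensions (widths) are at least $\operatorname{rank}X$ (Shang, Liu and Cheng 2016; Xu, Lin and Zha 2017). A point is *critical* if its limiting subdifferential contains zero.

Since $F(X)-F(0)\ge\lambda\|X\|_F^p-\|\mathcal P_\Omega D\|_F\|X\|_F$, zero is a strict local minimizer. This obstacle is absent for $p=1$. In that case, whenever zero is not optimal, the top singular pair of $\mathcal P_\Omega D$ gives a descent direction.

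Earlier hardness results fall into two groups. The first concerns global optima of $\ell_p$ problems (Ge, Jiang and Ye 2011; Chen et al. 2014) and of low-rank completion (Peeters 1996; Hardt et al. 2014; Chawin and Haviv 2023). We follow Peeters in observing the identity matrix on a graph.

The second group concerns stationary points of other objectives. High-accuracy stationarity is PLS-complete for general smooth functions (Hollender and Zampetakis 2023) and CLS-complete for box-constrained quadratic programs (Fearnley et al. 2024). Ahmadi and Hall (2026) prove hardness for polynomial and related functions. These results do not address whether (1) has a critical point besides zero.

## Intractable Critical Points

### Nontrivial Matrices

We prove hardness for a requirement much weaker than criticality.

**Definition 1.** A matrix $X\ne0$ is *nontrivial* if
$$\langle\mathcal P_\Omega D,X\rangle\ge\tfrac p4\left(\|\mathcal P_\Omega X\|_F^2+\lambda\|X\|_{S_p}^p\right).$$

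**Property 1.** *The following matrices are nontrivial, even with $p/2$ in place of $p/4$:*

- *every nonzero critical point of (1);*
- *the product of the factors at every nonzero critical point of (2);*
- *every $X\neq0$ with $F(X)\le F(0)$.*

The slack in the constant means that approximations of these matrices are also nontrivial.

### Main Result

**Theorem 1 (Hardness).** *There are $c=c(p)>0$ and a randomized polynomial-time reduction that maps a Boolean formula to a symmetric set $\Omega\subseteq[n]^2$ containing the diagonal, and to integers $\lambda\ge1$ and $r\le n^{1/10}$. For $D=I_n$, the following holds with probability at least $0.9$.*

*(a) If the formula is satisfiable, some 0/1 matrix $X_\star$ of rank at most $r$ matches every observation and has $F(X_\star)\le n^{-c}F(0)$.*

*(b) If it is unsatisfiable, then $n^{-c}<p/16$ and every $X$ satisfies*
$$|\langle\mathcal P_\Omega D,X\rangle|\le n^{-c}\left(\|\mathcal P_\Omega X\|_F^2+\lambda\|X\|_{S_p}^p\right).$$
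*In particular, zero is the only critical point of (1), and of (2) at every width.*

**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds a nontrivial matrix with probability $2/3$ on every instance with $\min F\le n^{-c}F(0)$.*

In case (a), problem (2) attains the value $F(X_\star)$ at all widths at least $r$. So neither over-parameterization nor polynomially many restarts avoid the obstruction. The next theorem shows that $c$ cannot exceed $1-p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2 (Spectral Initialization).** *For any $D$ and $\Omega$ with $\mathcal P_\Omega D\ne0$, if $\min F\le\frac14n^{p-1}F(0)$, then a best rank-one approximation $X_1$ of $\mathcal P_\Omega D$ satisfies $F(X_1)\le F(0)-\frac14\|\mathcal P_\Omega D\|_2^2$.*

All proofs are given in the Supplementary Materials.

## The Reduction

### Problem Formulations

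A *system* is a list of $N$ equations, possibly with repetitions,
$$z_{y_1(e)}z_{y_2(e)}z_{y_3(e)}=b_e\qquad(e\in[N]),$$
where the variables $z_y$ and the constants $b_e$ take values $\pm1$. The index $y_j(e)$ lies in a set $Y_j$, and $Y_1,Y_2,Y_3$ are disjoint. The *bias* of the system is $\max_z\mathbb E_e\,b_ez_{y_1(e)}z_{y_2(e)}z_{y_3(e)}$. Averages over finite sets are uniform unless stated otherwise.

**Definition 2.** A system is *$q$-sound* if, for every $1\le k\le q$ and all real symmetric $k\times k$ matrices $O_y$ with $\|O_y\|_2\le1$,
$$\mathbb E_e\,\frac{b_e}k\operatorname{Tr}\left(O_{y_1(e)}O_{y_2(e)}O_{y_3(e)}\right)\le\frac{39}{40}.$$

**Theorem 3 (Soundness in Polynomial Dimension).** *There is an absolute constant $C_0$ such that, given a system $\mathcal S_0$ with $m$ equations and an integer $q\ge2$, one can construct in time $\operatorname{poly}(m,q)$ a system $\mathcal S$ with $N\le mq^{C_0}$ equations and the following properties.*

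*(a) If some assignment violates at most an $\varepsilon$ fraction of $\mathcal S_0$, the same is true of $\mathcal S$.*

*(b) If $\mathcal S_0$ has bias at most $1/10$, then $\mathcal S$ is $q$-sound.*

### Generating the Observation Pattern

A *label* is a pair $\ell=(e,a)$ with $a\in\{\pm1\}^3$ and $a_1a_2a_3=b_e$. It assigns the value $a_j$ to $y_j(e)$. There are $4N$ labels. Two labels *conflict* if they assign opposite values to some variable.

Algorithm 1 applies a randomized graph product (Berman and Schnitger 1992) to this conflict graph (Feige et al. 1996).

> **Algorithm 1: Constructing $\Omega$**
>
> **Input:** a system $\mathcal S_0$ with $m$ equations, and integer constants $C_1,C_2$.
>
> 1. Set $t=\lceil\log_2m\rceil$, $q=2^{C_1t}$ and $n=2^{C_2t}$.
> 2. Construct $\mathcal S$ by Theorem 3.
> 3. Draw independent uniform words $\omega_1,\dots,\omega_n$, each consisting of $t$ labels of $\mathcal S$.
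> 4. Form the graph $G$ on $[n]$ that joins $i$ and $i'$ if $\omega_i$ and $\omega_{i'}$ conflict in some position.
>
> **Output:** $\Omega=\{(i,i'):i=i'\text{ or }ii'\in E(G)\}$.

## Reduction Analysis

### One-Step Contraction

A *labeled matrix* is a square matrix $X$ with a label attached to each index. We use the following notation.

- $X[e,e']$ is $N$ times the block whose row labels belong to equation $e$ and whose column labels belong to $e'$.
- $X[\ell]$ is $N$ times the principal block with label $\ell$.
- $Z_{e,j}$ is the diagonal matrix listing the signs $a_j$ on the indices of equation $e$.

Define
$$\operatorname{Com}_j(e,e')=Z_{e,j}X[e,e']-X[e,e']Z_{e',j},$$
$$\mathcal E(X)=\mathbb E\left(\|\operatorname{Com}_j(e,e')\|_*+\|\operatorname{Com}_j(e,e)\|_*\right).$$
Here $j$ and $e$ are uniform, and $e'$ is uniform subject to $y_j(e')=y_j(e)$. The marginal law of $e'$ is then uniform too. The seminorm $\mathcal E$ measures the entries of $X$ between conflicting labels.

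To discount very small singular values, put
$$\phi_s(x)=\min(x^p,s^{p-1}x),\qquad\Phi_s(X)=\sum_i\phi_s(\sigma_i(X)).$$

**Theorem 4 (Contraction).** *There is $c_0=c_0(p)\in(0,1/2]$ such that, for every $q$-sound system, every $s>0$ and every labeled matrix with $\|X\|_*\le sq$,*
$$\frac1N\sum_\ell\Phi_{2s}(X[\ell])\le(1-c_0)\Phi_s(X)+2s^{p-1}\mathcal E(X).$$

### Gap Guarantee

Applying Theorem 4 once in each of the $t$ positions gives a polynomial loss.

**Theorem 5 (Gap).** *There are constants $C_1,C_2,c_1,\varepsilon>0$, depending only on $p$, such that for all large $m$ there is an efficiently computable integer $r\le n^{1/10}$ for which Algorithm 1 satisfies the following with probability at least $0.9$.*

*(a) If some assignment violates at most an $\varepsilon$ fraction of $\mathcal S_0$, then $G$ is $r$-colorable.*

*(b) If $\mathcal S_0$ has bias at most $1/10$, then every $X\in\mathbb R^{n\times n}$ satisfies*
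$$|\operatorname{Tr}X|^{2-p}\le n^{-c_1}(n/r)^{1-p}\,\|\mathcal P_\Omega X\|_F^{2-2p}\,\|X\|_{S_p}^p. \tag{3}$$

The least rank of a positive semidefinite completion of $\mathcal P_\Omega I$ is the real orthogonality dimension of $G$. The strongest earlier hardness result that we know for it excludes every constant approximation factor, assuming $\mathrm P\neq\mathrm{NP}$ (Chawin and Haviv 2023).

**Corollary 2.** *There is $c'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither the real orthogonality dimension nor minimum-rank positive semidefinite completion can be approximated within a factor $n^{c'}$ in polynomial time.*

## Conclusions

Factorization makes each iteration of a Schatten quasi-norm solver cheap. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, however, no efficient solver can guarantee a nonzero critical point on general data, even when the optimum is polynomially better than zero. Such a guarantee needs further assumptions, for example random sampling or a small $\lambda$. Our patterns are adversarial, our reduction is randomized, and our exponent $c$ is small. Whether $c$ can approach $1-p$ remains open.

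# Supplementary Materials

## More Notations

Let $\mu=\min(p,1-p)$. The constants denoted by $C$ or implied by $O(\cdot)$ depend only on $p$. We use the following published results.

**(F1) Hölder's inequality.** For positive exponents with $1/u=1/v+1/w$, we have $\|AB\|_{S_u}\le\|A\|_{S_v}\|B\|_{S_w}$. Hence
$$\|UV^T\|_{S_p}^p\le\tfrac12\left(\operatorname{Tr}[(U^TU)^p]+\operatorname{Tr}[(V^TV)^p]\right). \tag{4}$$
For $p=1/2$ this is the bi-nuclear bound. The scalar Hölder inequality gives
$$\Big(\sum|x_i|\Big)^{2-p}\le\Big(\sum x_i^2\Big)^{1-p}\sum|x_i|^p. \tag{5}$$

**(F2) Rotfel'd (1969).** If $\phi$ is concave and nondecreasing with $\phi(0)=0$, then $X\mapsto\sum_i\phi(\sigma_i(X))$ is subadditive. This applies to $\|\cdot\|_{S_p}^p$ and to $\Phi_s$.

**(F3) Powers and Størmer (1970).** For $A,B\succeq0$, we have $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$. So the projector $\Pi$ onto the positive eigenspace of $A-B$ satisfies
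$$\operatorname{Tr}[A(I-\Pi)]+\operatorname{Tr}[B\Pi]=\tfrac12(\operatorname{Tr}A+\operatorname{Tr}B-\|A-B\|_*)\le\|A^{1/2}B^{1/2}\|_*.$$

**(F4) Grothendieck's inequality (Krivine 1979).** For real $m_{ij}$ and real vectors $u_i,v_j$ of norm at most one,
$$\sum m_{ij}\langle u_i,v_j\rangle\le2\max_{x_i,x'_j=\pm1}\sum m_{ij}x_ix'_j.$$

**(F5) Matrix expander Chernoff bound (Garg et al. 2018).** Let $e_1,\dots,e_T$ be a stationary walk on a regular graph whose absolute spectral gap is at least a positive constant. Let the symmetric $k\times k$ matrices $H(e)$ have mean zero and spectral norm at most one. For $0<\theta<1$,
$$\Pr\Big[\big\|\tfrac1T\textstyle\sum_iH(e_i)\big\|_2\ge\theta\Big]\le2k\,e^{-c_*\theta^2T},$$
where $c_*>0$ depends only on the gap. Constant-degree graphs with a constant gap are efficiently constructible on any number of vertices.

**(F6) Håstad (2001).** For every $\varepsilon>0$, given parity equations on three distinct variables each, it is NP-hard to distinguish whether a $1-\varepsilon$ fraction can be satisfied or at most a $1/2+\varepsilon$ fraction can.

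## Proofs of Property 1 and Theorem 2

**Proof of Property 1.** Differentiating along the ray through $X$ shows that every Fréchet subgradient $H$ of $\|\cdot\|_{S_p}^p$ at $X$ satisfies $\langle H,X\rangle=p\|X\|_{S_p}^p$. This identity passes to limiting subgradients. So a critical point of (1) satisfies
$$\langle\mathcal P_\Omega D,X\rangle-\|\mathcal P_\Omega X\|_F^2=p\lambda\|X\|_{S_p}^p.$$

At a critical point of (2), let $X=W_1\cdots W_L$ and pair the $i$th optimality condition with $W_i$. The left side above then equals $p\lambda\|W_i\|_{S_{p_i}}^{p_i}$ for each $i$. If some factor is nonzero, this forces $X\ne0$. Averaging with weights $p/p_i$ shows that the left side is at least $p\lambda\|X\|_{S_p}^p$.

Finally, $F(X)\le F(0)$ says that $\langle\mathcal P_\Omega D,X\rangle\ge\frac12\|\mathcal P_\Omega X\|_F^2+\lambda\|X\|_{S_p}^p$. ∎

**Proof of Theorem 2.** Let $Y=\mathcal P_\Omega D$ and $\sigma=\|Y\|_2$, and let $X$ minimize $F$. Then $\|\mathcal P_\Omega X-Y\|_F\le\|Y\|_F/2$, so $\langle Y,X\rangle\ge\|Y\|_F^2/2$. Hence $\|X\|_{S_p}\ge\|X\|_*\ge\|Y\|_F^2/(2\sigma)$.

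Since $\lambda\|X\|_{S_p}^p\le\frac18n^{p-1}\|Y\|_F^2$ and $\|Y\|_F^2\le n\sigma^2$, we get $\lambda\le\sigma^{2-p}/4$. Therefore
$$F(X_1)-F(0)\le-\sigma^2+\tfrac12\sigma^2+\lambda\sigma^p\le-\tfrac14\sigma^2.\qquad∎$$

## Proof of Theorem 3

The use of squared matrix Fourier coefficients below comes from the linearity test against entangled provers (Ito and Vidick 2012).

**Construction.** Place a constant-degree expander on the equations of $\mathcal S_0$. Let $T$ be a sufficiently large absolute multiple of $\lceil\log_2q\rceil$. For each walk $S=(e_1,\dots,e_T)$ and each $x\in\{0,1\}^T$, add a variable $z'_{S,x}$ to the second part and a variable $z''_{S,x}$ to the third. For each $i\in[T]$, add the equation
$$z_{y_1(e_i)}\,z'_{S,x}\,z''_{S,x^{(i)}}=1, \tag{6}$$
where $x^{(i)}$ is $x$ with bit $i$ flipped. Repeat the old equations equally often so that they form half of $\mathcal S$. The size is $m2^{O(T)}\le mq^{C_0}$.

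**(a)** Setting $z'_{S,x}=z''_{S,x}=\prod_iz_{y_1(e_i)}^{x_i}$ satisfies all equations (6).

**(b)** Suppose that matrices $O_y$ of dimension $k\le q$ violate Definition 2. Then each half of $\mathcal S$ has average value above $0.95$. Put
$$\eta_S=\Big\|\frac1T\sum_iO_{y_1(e_i)}^{\otimes2}-\mathbb E_{e\in\mathcal S_0}O_{y_1(e)}^{\otimes2}\Big\|_2\le2.$$
By (F5) in dimension $k^2$, our choice of $T$ ensures $\mathbb E_S\eta_S\le0.15$.

Fix $S$, and let $A_x,B_x$ be the matrices assigned to $z'_{S,x},z''_{S,x}$. For $\alpha\in\{\pm1\}^T$, set
$$\hat A_\alpha=\mathbb E_xA_x\prod_i\alpha_i^{x_i},\qquad M_\alpha=\frac1T\sum_i\alpha_iO_{y_1(e_i)},$$
and define $\hat B_\alpha$ likewise. Parseval's identity gives $\sum\hat A_\alpha^2\preceq I$ and $\sum\hat B_\alpha^2\preceq I$. The average value of (6) for this walk is
$$v_S=\frac1k\sum_\alpha\operatorname{Tr}(M_\alpha\hat A_\alpha\hat B_\alpha).$$
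By Cauchy–Schwarz, $v_S^2\le\frac1k\sum_\alpha\operatorname{Tr}(M_\alpha^2\hat A_\alpha^2)$.

Choose a random pair $(\alpha,w)$ as follows. Each vector $w$ in an orthonormal eigenbasis of $\hat A_\alpha^2$ receives probability equal to its eigenvalue divided by $k$. Distribute the remaining probability in the same way using $I-\sum\hat A_\alpha^2$, with an arbitrary $\alpha$. Then $\mathbb Eww^T=I/k$. Averaging over $S$ as well,
$$\mathbb E\|M_\alpha w\|^2\ge\mathbb E_Sv_S^2\ge0.9.$$

Take a unit vector $w'$ with $\langle w',M_\alpha w\rangle=\|M_\alpha w\|$, and put $\xi_y=\langle w',O_yw\rangle\in[-1,1]$. Cauchy–Schwarz gives $\frac1T\sum_i\xi_{y_1(e_i)}^2\ge\|M_\alpha w\|^2$. Also $\xi_y^2=\langle w'^{\otimes2},O_y^{\otimes2}w^{\otimes2}\rangle$. Thus, for an independent uniform $e\in\mathcal S_0$,
$$\mathbb E\,\xi_{y_1(e)}^2\ge0.9-0.15=\tfrac34.$$
Since $\|O_yw-\xi_yw'\|^2\le1-\xi_y^2$, it follows that $\mathbb E\|O_{y_1(e)}w-\xi_{y_1(e)}w'\|\le1/2$.

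The average value of the old equations is therefore
$$\mathbb E\,b_e\langle O_{y_1(e)}w,O_{y_2(e)}O_{y_3(e)}w\rangle\le\tfrac12+\mathbb E\,b_e\xi_{y_1(e)}\langle O_{y_2(e)}w',O_{y_3(e)}w\rangle.$$
For fixed $w,w'$, (F4) bounds the last average by twice the bias of $\mathcal S_0$. So the value is at most $0.7$, a contradiction. ∎

## Proof of Theorem 4

Let $[M]_\tau$ be obtained from $M$ by replacing the singular values above $\tau$ by one and the others by zero. Random spectral thresholding goes back to Connes (1976) and was used for games by Vidick (2022). The next estimate is close to the results of Ricard (2018) on fractional powers. We give a direct proof.

**Lemma 1.** *If $M,M'$ have the same size and $\|M\|_{S_p}=\|M'\|_{S_p}=1$, then*
$$\int_0^\infty\|[M]_\tau-[M']_\tau\|_F^2\,d(\tau^p)\le C\|M-M'\|_{S_p}^{p/2}.$$

*Proof.* Let $H=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, and define $H'$ likewise. Let $h_i,h'_j$ be their eigenvalues, and let $w_{ij}$ be the squared inner products between their orthonormal eigenvectors. The array $(w_{ij})$ is doubly stochastic, and for every function $g$,
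$$\|g(H)-g(H')\|_F^2=\sum w_{ij}|g(h_i)-g(h'_j)|^2.$$
Put $m_{ij}=\max(|h_i|,|h_j'|)$ and $d_{ij}=|h_i-h_j'|$, omitting pairs with $m_{ij}=0$.

First take $g(h)=\tau/(h-\mathrm i\tau)$. By the resolvent identity, the $l$th singular value of $g(H)-g(H')$ is at most $\min(2,\sigma_l(H-H')/\tau)$. On the other hand, $|g(h_i)-g(h_j')|^2\ge d_{ij}^2/(4\tau^2)$ for $\tau\ge m_{ij}$. Integrating against $d(\tau^p)$ gives
$$\sum w_{ij}d_{ij}^2m_{ij}^{p-2}\le C\|M-M'\|_{S_p}^p. \tag{7}$$

Now take $g(h)=\operatorname{sgn}(h)\mathbf 1_{|h|>\tau}$, so that $g(H)$ has off-diagonal block $[M]_\tau$. If $h_i,h'_j$ have the same sign, the integral of $|g(h_i)-g(h'_j)|^2$ is $m_{ij}^p-(m_{ij}-d_{ij})^p\le d_{ij}m_{ij}^{p-1}$. Otherwise it is at most $4m_{ij}^p\le4d_{ij}m_{ij}^{p-1}$.

The lemma follows from Cauchy–Schwarz, (7) and $\sum w_{ij}m_{ij}^p\le4$. ∎

**Lemma 2.** *There is $\delta=\delta(p)\in(0,1)$ with the following property. Let the system be $q$-sound, and let $X$ be a labeled matrix of rank at most $q$ whose nonzero singular values are at least $s$. For every $\kappa\in[0,1]$,*
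$$\mathbb E_e\|X[e,e]\|_{S_p}^p\le(1-\kappa\delta)\|X\|_{S_p}^p+\kappa s^{p-1}\mathcal E(X).$$

*Proof.* The right side is affine in $\kappa$, so it suffices to treat $\kappa=0$ and $\kappa=1$. Assume $X\neq0$, and scale $X$ and $s$ so that $\|X\|_{S_p}=1$. Pad with zero rows and columns so that each equation has at least $\operatorname{rank}X$ indices.

Write $X=UV^T$ with $U^TU=V^TV=\rho$, the diagonal matrix of nonzero singular values. The row blocks have polar decompositions
$$\sqrt N\,U_e=L_eA_e^{1/2},\qquad\sqrt N\,V_e=R_eB_e^{1/2},$$
where $L_e,R_e$ have orthonormal columns and $\mathbb EA_e=\mathbb EB_e=\rho$.

*The case $\kappa=0$.* For $x\ge0$ and $y>0$, weighted AM–GM applied to $x$, $y$ and $\sqrt{xy}$ gives the refined Young inequality (Kittaneh and Manasrah 2010)
$$x^p\le(1-p)y^p+py^{p-1}x-\mu y^{p-1}(\sqrt x-\sqrt y)^2.$$
Apply it to pairs of eigenvalues of $A_e$ and $\rho$, weighted by the squared inner products of their eigenvectors. Summing and averaging over $e$ yields
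$$\mathbb E\operatorname{Tr}A_e^p\le1-\mu\,\mathbb E\|(A_e^{1/2}-\rho^{1/2})\rho^{(p-1)/2}\|_F^2. \tag{8}$$
The same holds for $B_e$. By (4), $\mathbb E\|X[e,e]\|_{S_p}^p\le1$.

*The case $\kappa=1$.* If the inequality fails, then
$$\mathbb E\|X[e,e]\|_{S_p}^p>1-\delta\quad\text{and}\quad s^{p-1}\mathcal E(X)<\delta.$$
By (4), the expectation on the right of (8) is at most $2\delta/\mu$. Since $\|\rho^{(1-p)/2}\|_{S_{2p/(1-p)}}=1$, (F1) gives
$$\mathbb E\|A_e^{1/2}-\rho^{1/2}\|_{S_{2p}}^2\le2\delta/\mu,$$
and likewise for $B_e$.

Let $W_{ee'}=L_e\rho R_{e'}^T$, and write
$$A_e^{1/2}B_{e'}^{1/2}-\rho=(A_e^{1/2}-\rho^{1/2})B_{e'}^{1/2}+\rho^{1/2}(B_{e'}^{1/2}-\rho^{1/2}).$$
Using (F1), (F2), Cauchy–Schwarz and $\mathbb E\operatorname{Tr}B_{e'}^p\le1$, we obtain
$$\mathbb E\|X[e,e']-W_{ee'}\|_{S_p}^p\le2(2\delta/\mu)^{p/2}.$$

Each $\operatorname{Com}_j(e,e')$ has rank at most $2\operatorname{rank}X\le2s^{-p}$. Since $\|M\|_{S_p}^p\le(\operatorname{rank}M)^{1-p}\|M\|_*^p$,
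$$\mathbb E\|\operatorname{Com}_j(e,e')\|_{S_p}^p\le2\left(s^{p-1}\mathcal E(X)\right)^p\le2\delta^p.$$
Combining the last two bounds gives
$$\mathbb E\|Z_{e,j}W_{ee'}-W_{ee'}Z_{e',j}\|_{S_p}^p=O(\delta^{p/2}).$$

Apply Lemma 1 to the two matrices in this difference. Let $k_\tau$ count the diagonal entries of $\rho$ above $\tau$, and let $\tilde L_e,\tilde R_e$ retain the corresponding columns. Then $[W_{ee'}]_\tau=\tilde L_e\tilde R_{e'}^T$ and $\int k_\tau\,d(\tau^p)=1$. So some $\tau$ has $k=k_\tau\in[1,q]$ and
$$\mathbb E\|Z_{e,j}\tilde L_e\tilde R_{e'}^T-\tilde L_e\tilde R_{e'}^TZ_{e',j}\|_F^2\le C\delta^{p/4}k. \tag{9}$$

For $y\in Y_j$, let $O_y$ be the average of $\tilde R_{e'}^TZ_{e',j}\tilde R_{e'}$ over the equations containing $y$. It is symmetric, with norm at most one. Multiply the matrix in (9) on the right by $\tilde R_{e'}$ and average over $e'$. Jensen's inequality gives
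$$\mathbb E_{e,j}\|Z_{e,j}\tilde L_e-\tilde L_eO_{y_j(e)}\|_F^2\le C\delta^{p/4}k.$$
Because $Z_{e,1}Z_{e,2}Z_{e,3}=b_eI$, telescoping gives
$$\|b_eI-O_{y_1(e)}O_{y_2(e)}O_{y_3(e)}\|_F\le\sum_{j=1}^3\|Z_{e,j}\tilde L_e-\tilde L_eO_{y_j(e)}\|_F.$$
The average in Definition 2 is therefore at least $1-O(\delta^{p/8})$. This contradicts $q$-soundness when $\delta$ is small enough. ∎

**Proof of Theorem 4.** For any labeled matrix $Y=UV^T$ with $\|U\|_F^2=\|V\|_F^2=\|Y\|_*$,
$$\mathbb E\|Y[e,e']\|_*\le\tfrac N2\,\mathbb E\left(\|U_e\|_F^2+\|V_{e'}\|_F^2\right)=\|Y\|_*.$$
The same holds with $e'=e$. In particular, $\mathcal E(Y)\le4\|Y\|_*$.

Split the SVD as $X=X'+X''$, where $X'$ contains the singular values above $s$. Then $\operatorname{rank}X'\le q$ and
$$\Phi_s(X)=\|X'\|_{S_p}^p+s^{p-1}\|X''\|_*.$$

Applying the three maps $M\mapsto(M+Z_{e,j}MZ_{e,j})/2$ turns $X[e,e]$ into the direct sum of its four blocks $X[\ell]$. Each map is a nuclear-norm contraction, so the total change has nuclear norm at most $\frac12\sum_j\|\operatorname{Com}_j(e,e)\|_*$. By (F2),
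$$\frac1N\sum_\ell\Phi_{2s}(X[\ell])\le\mathbb E\|X'[e,e]\|_{S_p}^p+(2s)^{p-1}\left(\|X''\|_*+\tfrac32\mathcal E(X)\right).$$

Apply Lemma 2 to $X'$ with $\kappa=(1-2^{p-1})/5$, using $\mathcal E(X')\le\mathcal E(X)+4\|X''\|_*$. The right side is at most
$$(1-\kappa\delta)\|X'\|_{S_p}^p+(1-\kappa)s^{p-1}\|X''\|_*+2s^{p-1}\mathcal E(X).$$
Take any rational $c_0\in(0,\kappa\delta]$. ∎

## Proof of Theorem 5

We need a quantitative law of large numbers for random sets (cf. Artstein and Vitale 1975).

**Lemma 3.** *For each $\omega$ in a finite set, let $\mathcal K_\omega\subset\mathbb R^\nu$ be a nonempty compact set of vectors of norm at most $R$. Let $0<\zeta\le R$, and draw $\omega_1,\dots,\omega_n$ independently and uniformly. Except with probability $(12R/\zeta)^\nu e^{-n\zeta^2/(8R^2)}$, the following holds. For all choices $x_i\in\mathcal K_{\omega_i}$, there is a finitely supported random pair $(\omega,x)$, with $\omega$ uniform and $x\in\mathcal K_\omega$, such that $\|\mathbb Ex-\frac1n\sum x_i\|\le\zeta$.*

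*Proof.* Let $h_\omega$ be the support function of $\mathcal K_\omega$. The attainable values of $\mathbb Ex$ form a compact convex set with support function $\mathbb Eh_\omega$. The distance from $\frac1n\sum x_i$ to this set is at most
$$\max_{\|\theta\|\le1}\Big(\frac1n\sum_ih_{\omega_i}(\theta)-\mathbb Eh_\omega(\theta)\Big).$$
The function being maximized is $2R$-Lipschitz. Apply Hoeffding's inequality with deviation $\zeta/2$ on a $\zeta/(4R)$-net of size at most $(12R/\zeta)^\nu$. ∎

### Parameters

Put $Q=8^{t/\mu}$. We choose $\Lambda,\ s_0^{-1},\ q,\ K,\ \zeta^{-1},\ n$ in this order, each of the form $2^{Ct}$ with a sufficiently large integer $C$. Note that $N\le2^tq^{C_0}$. Set
$$\eta=Q\left(K^{1-1/p}+n^{-(1-p)/2}\right).$$
We require $\Lambda\le s_0q$, and that each of the following be at most $1/(12Q)$:

$$\begin{gathered}\epsilon_1=(QK^{1-1/p})^p,\qquad\epsilon_2=2Q\Lambda^{p-1},\qquad\epsilon_3=\zeta,\qquad\epsilon_4=K\zeta^p,\\ \epsilon_5=4^t(2^ts_0)^p,\qquad\epsilon_6=32ts_0^{p-1}\sqrt{6tN\Lambda(\eta+2\sqrt K\zeta)}.\end{gathered}$$

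The choices of $\Lambda$ and $s_0$ control $\epsilon_2$ and $\epsilon_5$. Once $q$ is fixed, the choices of $K$, $\zeta$ and $n$ control the rest.

We also take $n\ge6^{10t}$, and large enough that Lemma 3 fails with probability at most $0.1$ for $R=3t\Lambda$ and $\nu\le1+2K^2(6tN+1)$. This fixes $C_1$ and $C_2$ independently of $\varepsilon$. Finally, put $r=\lfloor4^t(1+c_0/2)^t\rfloor\le n^{1/10}$.

### Part (a)

As in Feige and Kilian (1998), we color the graph using symmetric copies of one assignment. Let $z$ violate at most an $\varepsilon$ fraction of $\mathcal S$. Give the label $(e,a)$ the color $(a_jz_{y_j(e)})_{j=1}^3$. Conflicting labels get different colors, because each variable belongs to only one part. Satisfied equations use four of the eight colors, and violated equations use the other four. Coloring each word position by position gives a proper coloring of $G$.

Choose $\theta\in(0,1/2)$ whose binary entropy is at most $\log_2(1+c_0/2)$. The words with at most $\theta t$ violated positions use at most $4^t\sum_{i\le\theta t}\binom ti\le r$ colors. The probability that some sampled word has more violated positions is at most $n2^t\varepsilon^{\theta t}$. This is below $0.1$ for a sufficiently small constant $\varepsilon\le1/100$.

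### Part (b)

By Theorem 3, $\mathcal S$ is $q$-sound. For each position, variable and sign, let $J$ be the set of words whose label in that position assigns that sign to that variable. Let $\bar J$ be the set for the opposite sign. There are at most $6tN$ such sets, and each word lies in $3t$ of them.

Let $\mathcal K_\omega$ consist of all tuples
$$\Big(|\langle u,v\rangle|^p,\ uu^T,\ vv^T,\ (\mathbf 1_{\omega\in J}uu^T)_J,\ (\mathbf 1_{\omega\in J}vv^T)_J\Big)$$
with $u,v\in\mathbb R^K$ and $\|u\|^2+\|v\|^2\le\Lambda$. These tuples have Euclidean norm at most $3t\Lambda$. Assume that the conclusion of Lemma 3 holds for the sampled words. We show that every $X$ satisfies
$$|\operatorname{Tr}X|^{2-p}\le2(1-c_0)^t(n/4^t)^{1-p}\|\mathcal P_\Omega X\|_F^{2-2p}\|X\|_{S_p}^p. \tag{10}$$
This implies (3) for some $c_1\in(0,1-p)$ and all large $t$, because
$$2(1-c_0)^t(r/4^t)^{1-p}\le2(1-c_0/2)^t\le n^{-c_1}.$$

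Suppose that (10) fails, and scale $X$ so that $\operatorname{Tr}X=n$. Put $f=\|\mathcal P_\Omega X\|_F^2/n$ and $g=\|X/n\|_{S_p}^p$. Both are at least one, and the failure of (10) reads
$$4^{t(1-p)}f^{p-1}>2(1-c_0)^tg. \tag{11}$$
In particular $f^{1-p}g\le8^t$, so $f\le Q$ and $g^{1/p}\le Q$. By (5),
$$\frac1n\sum_i|X_{ii}|^p\ge f^{p-1}\ge1/Q.$$

Consider the block of $X/n$ whose row words lie in $J$ and whose column words lie in $\bar J$. It is fully observed, so its squared Frobenius norm is at most $f/n$. Applying (5) to its singular values bounds its nuclear norm by
$$\left(g(f/n)^{1-p}\right)^{1/(2-p)}\le Qn^{-(1-p)/2}.$$

**Step 1: truncation.** Write $X=UV^T$ with $U^TU=V^TV$ diagonal and decreasing. Keep the first $K$ columns, padding with zeros if necessary. This changes $X/n$ by at most $g^{1/p}K^{1-1/p}\le QK^{1-1/p}$ in nuclear norm. It therefore lowers $\frac1n\sum|X_{ii}|^p$ by at most $\epsilon_1$.

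Let $u_i,v_i\in\mathbb R^K$ be the resulting rows. The average of $\|u_i\|^2+\|v_i\|^2$ is at most $2Q$. Replace both vectors by zero whenever this sum exceeds $\Lambda$. The further loss is at most $\epsilon_2$.

Put $A_J=\frac1n\sum_{\omega_i\in J}u_iu_i^T$ and $B_J=\frac1n\sum_{\omega_i\in J}v_iv_i^T$. The nuclear norm of $A_J^{1/2}B_{\bar J}^{1/2}$ equals that of the modified block, so it is at most $\eta$. By (F3), there are projectors $\Pi_J$ with
$$\operatorname{Tr}[A_J(I-\Pi_J)]+\operatorname{Tr}[B_{\bar J}\Pi_J]\le\eta. \tag{12}$$

**Step 2: passing to all words.** Lemma 3 supplies a finitely supported random triple $(\omega,u,v)$, with $\omega$ uniform over all words and $\|u\|^2+\|v\|^2\le\Lambda$. Its expected tuple is within $\zeta$ of the sample average. Thus
$$\mathbb E|\langle u,v\rangle|^p\ge f^{p-1}-\epsilon_1-\epsilon_2-\epsilon_3. \tag{13}$$
Define
$$\Delta=\sum_{J\ni\omega}\left(\|(I-\Pi_J)u\|^2+\|\Pi_{\bar J}v\|^2\right).$$
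By (12),
$$\mathbb E\Delta\le6tN(\eta+2\sqrt K\zeta). \tag{14}$$

For each atom of probability $\pi$, give $\hat U$ a row $\sqrt\pi\,u^T$ and $\hat V$ a row $\sqrt\pi\,v^T$. Put $\hat X=\hat U\hat V^T$. Both $\hat U^T\hat U$ and $\hat V^T\hat V$ are at most $\operatorname{diag}(\sigma_i(X)/n+\zeta)_{i\le K}$ in the semidefinite order. So (4) gives
$$\|\hat X\|_{S_p}^p\le g+\epsilon_4. \tag{15}$$

**Step 3: contraction in each position.** For a word $h$ of length $k\le t$, let $X^h$ be $N^k$ times the principal block of $\hat X$ on the atoms with prefix $h$. This prefix has probability $(4N)^{-k}$, so $\|X^h\|_*\le\Lambda\le s_0q$. For $k<t$, label the atoms by their next letter. Then $X^h[\ell]=X^{h\ell}$.

We next bound $\mathcal E(X^h)$. Each commutator is twice a signed sum of two blocks. Each block has its rows in some $J$ and its columns in $\bar J$. Split such a block using
$$\hat U\hat V^T=\hat U(I-\Pi_J)\hat V^T+\hat U\Pi_J\hat V^T,$$
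and apply $\|AB^T\|_*\le\|A\|_F\|B\|_F$. The prefix $h$ followed by a given equation has probability $4^{-k}N^{-k-1}$. Hence
$$\|\operatorname{Com}_j(e,e')\|_*\le4^{1-k}\sqrt\Lambda\left(\sqrt{\mathbb E[\Delta\mid h,e]}+\sqrt{\mathbb E[\Delta\mid h,e']}\right).$$
This includes the case $e'=e$. Averaging and applying Jensen's inequality gives
$$N^{-k}\sum_{|h|=k}\mathcal E(X^h)\le16\sqrt{\Lambda\,\mathbb E\Delta}. \tag{16}$$

Set $\Psi_k=N^{-k}\sum_{|h|=k}\Phi_{2^ks_0}(X^h)$. Theorem 4, (14) and (16) give $\Psi_{k+1}\le(1-c_0)\Psi_k+\epsilon_6/t$. With (15), this yields
$$\Psi_t\le(1-c_0)^tg+\epsilon_4+\epsilon_6. \tag{17}$$

**Step 4: the full words.** Subadditivity of $\phi_s$ gives $\Phi_s(M)\ge\phi_s(\|M\|_*)\ge\|M\|_*^p-s^p$. The nuclear norm dominates the sum of the absolute diagonal entries, so
$$\|X^\omega\|_*\ge4^{-t}\,\mathbb E\big[|\langle u,v\rangle|\,\big|\,\omega\big].$$
Jensen's inequality and (13) now give
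$$\Psi_t\ge4^{t(1-p)}\left(f^{p-1}-\epsilon_1-\epsilon_2-\epsilon_3\right)-\epsilon_5.$$
Every $\epsilon_i$ is at most $f^{p-1}/12$. Comparing with (17), we obtain
$$\tfrac12\,4^{t(1-p)}f^{p-1}\le(1-c_0)^tg.$$
This contradicts (11). ∎

## Proofs of Theorem 1 and the Corollaries

**Proof of Theorem 1.** Apply (F6) with the constant $\varepsilon\le1/100$ from Theorem 5. Make three copies of each variable. Include each equation in all six orders, taking the $j$th variable from the $j$th copy, and call the resulting system $\mathcal S_0$. Repeating all equations makes $m$ as large as needed.

In the satisfiable case, an assignment violates at most an $\varepsilon$ fraction of $\mathcal S_0$. In the other case, let $P$ be the average of the signed cubic monomials of the original equations. It is odd and multilinear, so $|P|\le2\varepsilon$ when all variables lie in $[-1,1]$. The trilinear form of $\mathcal S_0$ is
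$$\frac1{48}\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,P\left(s_1z^{(1)}+s_2z^{(2)}+s_3z^{(3)}\right).$$
Its bias is therefore at most $9\varepsilon<1/10$.

Run Algorithm 1. Put $\beta=n^{-c_1}(n/r)^{1-p}$, and choose an integer $\lambda$ with $n^{c_1/2}\beta\le\lambda\le3n^{c_1/2}\beta$. This is possible because $n^{c_1/2}\beta\ge1$.

In case (a), let $X_\star=\sum_A\mathbf 1_A\mathbf 1_A^T$, where $A$ ranges over the color classes. It matches every observation and has rank at most $r$. Also,
$$F(X_\star)=\lambda\sum_A|A|^p\le\lambda n^pr^{1-p}\le6n^{-c_1/2}F(0).$$

In case (b), inequality (3) and weighted AM–GM give
$$|\operatorname{Tr}X|\le(\beta/\lambda)^{1/(2-p)}\left(\|\mathcal P_\Omega X\|_F^2+\lambda\|X\|_{S_p}^p\right).$$

For large $n$, both claims follow with $c=c_1/4$. Property 1 gives the statement about critical points. ∎

**Proof of Corollary 1.** Run the supposed algorithm, with its polynomial time limit, on the instance of Theorem 1. Reject if it does not return a nonzero rational matrix $X$. Otherwise consider
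$$\frac{\operatorname{Tr}X}{\|\mathcal P_\Omega X\|_F^2+\lambda\|X\|_{S_p}^p}.$$
Approximating the singular values distinguishes in polynomial time whether this ratio is at least $p/4$ or at most $p/16$. Accept in the first case. Satisfiable formulas are accepted with probability at least $0.6$, and unsatisfiable ones with probability at most $0.1$. ∎

**Proof of Corollary 2.** Use the same reduction with $p=1/2$. In case (a), $X_\star$ is a positive semidefinite completion of rank at most $r$. In case (b), any completion has $\operatorname{Tr}X=\|\mathcal P_\Omega X\|_F^2=n$, so (3) gives
$$n^{1+2c_1}r\le\|X\|_{S_{1/2}}\le\operatorname{rank}(X)\,\|X\|_*.$$
If $X\succeq0$, then $\|X\|_*=n$, and hence $\operatorname{rank}X\ge n^{2c_1}r$. Take $c'=c_1$. ∎

## References

- Ahmadi, A. A., and Hall, G. 2026. On approximate computation of critical points. arXiv:2601.21917.
- Artstein, Z., and Vitale, R. 1975. A strong law of large numbers for random compact sets. *Ann. Probab.*
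- Berman, P., and Schnitger, G. 1992. On the complexity of approximating the independent set problem. *Inform. Comput.*
- Bolte, J.; Sabach, S.; and Teboulle, M. 2014. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*
- Chawin, D., and Haviv, I. 2023. Improved NP-hardness of approximation for orthogonality dimension and minrank. *STACS*.
- Chen, X.; Ge, D.; Wang, Z.; and Ye, Y. 2014. Complexity of unconstrained $L_2$-$L_p$ minimization. *Math. Program.*
- Chen, Y.; Sun, D.; and Zhang, L. 2026. Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization. arXiv:2606.29973.
- Connes, A. 1976. Classification of injective factors. *Ann. of Math.*
- Fearnley, J.; Goldberg, P.; Hollender, A.; and Savani, R. 2024. The complexity of computing KKT solutions of quadratic programs. *STOC*.
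- Feige, U.; Goldwasser, S.; Lovász, L.; Safra, S.; and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM*.
- Feige, U., and Kilian, J. 1998. Zero knowledge and the chromatic number. *J. Comput. System Sci.*
- Garg, A.; Lee, Y. T.; Song, Z.; and Srivastava, N. 2018. A matrix expander Chernoff bound. *STOC*.
- Ge, D.; Jiang, X.; and Ye, Y. 2011. A note on the complexity of $L_p$ minimization. *Math. Program.*
- Hardt, M.; Meka, R.; Raghavendra, P.; and Weitz, B. 2014. Computational limits for matrix completion. *COLT*.
- Håstad, J. 2001. Some optimal inapproximability results. *J. ACM*.
- Hollender, A., and Zampetakis, M. 2023. The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- Ito, T., and Vidick, T. 2012. A multi-prover interactive proof for NEXP sound against entangled provers. *FOCS*.
- Kittaneh, F., and Manasrah, Y. 2010. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.*
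- Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*
- Lai, M.-J.; Xu, Y.; and Yin, W. 2013. Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. *SIAM J. Numer. Anal.*
- Lu, C.; Tang, J.; Yan, S.; and Lin, Z. 2014. Generalized nonconvex nonsmooth low-rank minimization. *CVPR*.
- Peeters, R. 1996. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*.
- Powers, R., and Størmer, E. 1970. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*
- Ricard, É. 2018. Fractional powers on noncommutative $L_p$ for $p<1$. *Adv. Math.*
- Rotfel'd, S. Yu. 1969. The singular numbers of the sum of completely continuous operators. *Topics in Mathematical Physics* 3.
- Shang, F.; Liu, Y.; and Cheng, J. 2016. Scalable algorithms for tractable Schatten quasi-norm minimization. *AAAI*. arXiv:1606.01245.
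- Vidick, T. 2022. Almost synchronous quantum correlations. *J. Math. Phys.*
- Xu, C.; Lin, Z.; and Zha, H. 2017. A unified convex surrogate for the Schatten-$p$ norm. *AAAI*.
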